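\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sset}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Wall}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\title{Adaptation Is Generically Unnecessary for Stabilizing\\ Continuous-Time Markov Jump Linear Systems\\ in Dimension at Least Three}
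\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
This paper asks whether a controller needs memory to stabilize a continuous-time Markov jump linear stochastic system whose mode is hidden. The chain is irreducible and the additive noise is nondegenerate. When the state dimension is at least three and the system matrices lie outside a proper algebraic set, we show that a globally Lipschitz static feedback $u=\mu(x)$ keeping the second moments bounded exists if and only if the standard coupled Riccati equations have a positive definite solution. Such a feedback uses no mode signal, estimator or clock. Yet every decay rate below the optimal rate of mode-dependent linear feedback can be attained in this way. The dimension bound cannot be lowered: there is an open set of adaptively stabilizable planar single-input systems that no globally Lipschitz static feedback stabilizes.
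\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive controller learns about the plant from its past behavior. For Markov jump linear systems with hidden modes, some use of the past appears unavoidable, since the mode affects the velocity of the state and cannot be read from its position. The purpose of this paper is to examine how much stabilizing capability really depends on this memory.

When the mode is observed, memory is of no help. Mean-square stabilizability is then equivalent to solvability of coupled algebraic Riccati equations, and one linear gain per mode suffices~\cite{JiChizeck,FangLoparo,CFT}. When the mode is hidden, stabilizing controllers have been built from nonlinear filters~\cite{CainesZhang,BDY}. In discrete time, Xue and Guo~\cite{XueGuo} found that hiding the mode changes the criterion. Z.~Guo~\cite{Guo} recently proved that in continuous time it does not, under an observability condition on the differences between modes. The controller in~\cite{Guo} compares a recent segment of the state trajectory with the prediction of every candidate model and periodically updates its gain. Is such an identification mechanism necessary?

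Work on static mode-independent control has concentrated on linear gains~\cite{doVal,Vargas,Dolgov}, which are strictly less capable than mode-dependent ones; see Remark~\ref{rem:linear}. For deterministic switched linear systems, Alves Lima, Della Rossa and Girard~\cite{Lima} showed that memory can be removed within the mode-dependent class and within the mode-independent class. That result does not remove the dependence on the mode. For unknown plants that do not switch, Ho-Mock-Qai and Dayawansa~\cite{HMQ} interpolated feedback laws by partitions of unity. Their general results give Lyapunov stability with time-invariant feedback, and exponential stability of finite linear families with time-varying feedback. Explicit time dependence also takes the place of controller dynamics in Coron~\cite{Coron} and in Scheinker and Krsti\'c~\cite{SK}. To our knowledge, it has not been asked whether one fixed function of the current state can match a controller that observes a jumping mode.

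We obtain two results. First, under a general position assumption that holds generically in every dimension $n\ge3$, static, adaptive and non-adaptive stabilizability are equivalent. The numbers of modes and inputs are arbitrary, and the switching need not be slow. The reason is a deterministic approximation theorem: for any gains $G_1,\ldots,G_N$, there is one feedback $\mu$ that is close to $-G_ix$, in time average, along every trajectory of every actuated mode $i$. Second, the equivalence fails on an open set of planar systems, for a topological reason. Both results concern globally Lipschitz static feedback. We also give an adaptively stabilizable scalar system for which even locally bounded Borel static feedback fails.

As in~\cite{HMQ}, we interpolate between feedback laws. The new ingredient is the geometry of the interpolation. The law intended for mode $i$ is applied near a fine network of walls made of its desired trajectories. Mode $i$ cannot cross these walls, so it has to follow them. The walls have a fractal cross-section, so the other modes cannot follow them and spend almost no time near them. We build the walls from a lacunary series of the classical Weierstrass type. Surfaces that contain no rectifiable curve are known in geometric measure theory; see Bishop~\cite{Bishop}.

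Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the scalar example and the auxiliary proofs.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\mathbf e_k$ for the coordinate vectors. The exterior products $a\wedge b$ and $a\wedge b\wedge c$ are nonzero exactly when their factors are linearly independent. We put $\X=\R^n\setminus\{0\}$. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere (a.e.) on its zero set.

\section{Model and Preliminaries}\label{sec:model}

We use the model of~\cite{Guo}:
\begin{equation}\label{eq:model}
 dx_t=(A_{\theta_t}x_t+B_{\theta_t}u_t)\,dt+D\,dW_t,
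 \qquad (x_0,\theta_0)=(\xi,i_0).
\end{equation}
Here $x_t\in\R^n$, $u_t\in\R^m$, $W$ is a standard Brownian motion, and $\theta$ is a Markov chain on $\Sset=\{1,\ldots,N\}$ with generator $\Lambda=(\lambda_{ij})$. All matrices are known. The set of \emph{actuated} modes is $\Sset_+=\{i:B_i\ne0\}$.

\begin{definition}
A causal feedback is \emph{admissible} if, from each initial pair, it produces a unique non-explosive strong solution with $\E\int_0^T|u_t|^2dt<\infty$ for all finite $T$. Following~\cite{XueGuo,Guo}, we call it \emph{non-adaptive} if it may use the histories of $x$ and $\theta$, and \emph{adaptive} if it uses only the history of $x$. A \emph{Lipschitz static} feedback has the form $u_t=\mu(x_t)$ with $\mu:\R^n\to\R^m$ globally Lipschitz.
\end{definition}

Every Lipschitz static feedback is admissible and adaptive.

\begin{definition}
System~\eqref{eq:model} is \emph{statically}, \emph{adaptively} or \emph{non-adaptively stabilizable} if some admissible Lipschitz static, adaptive or non-adaptive feedback, respectively, gives
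\begin{equation}\label{eq:bounded}
 \sup_{t\ge0}\E|x_t|^2<\infty\qquad\text{for every initial pair }(\xi,i_0).
\end{equation}
\end{definition}

A map $f:\X\to\R^m$ is \emph{dyadic} if $f(2x)=2f(x)$, and a set $S\subset\X$ is dyadic if $2S=S$. Closedness of such sets is understood relative to $\X$. We put $\|f\|_*=\sup_x|f(x)|/|x|$. The function $f(x)/|x|$ descends to the compact manifold obtained from $\X$ by identifying $x$ with $2x$. Hence every continuous dyadic map is a $\|\cdot\|_*$-limit of smooth ones. A smooth dyadic map has bounded derivative, so it becomes globally Lipschitz on setting $f(0)=0$.

\section{Main Results}\label{sec:results}

The first two assumptions are those of~\cite{Guo}.

\medskip\noindent\textbf{A1.} $DD^\top$ is positive definite, and $W$ is independent of $\theta$.

\medskip\noindent\textbf{A2.} $\theta$ is a time-homogeneous irreducible chain that is unaffected by the control.

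\medskip
The third is a general position assumption on the matrices $A_i,B_i$ alone.

\medskip\noindent\textbf{GP.} For each ordered pair $i\ne j$ in $\Sset_+$, there is $L\in\R^{m\times n}$ such that $F_i=A_i-B_iL$ and $F_j=A_j-B_jL$ are invertible and the following conditions hold, with $R=F_i^{-1}B_i$.
\begin{enumerate}
\item[(a)] For each $z\in\C^n\setminus\{0\}$, there are $t\in\R$ and $w\in\R^m$ such that
\[
 F_ix\wedge F_jx\wedge B_jw\ne0\qquad\text{at }x=e^{tF_i}z.
\]
\item[(b)] If $m=1$, then $R\wedge F_jR\wedge B_j\ne0$. If $m\ge2$, then $F_jRw\wedge B_jw\ne0$ for all nonzero $w$ in some two-dimensional subspace of $\C^m$.
\end{enumerate}
We call such a gain $L$ \emph{good for} $(i,j)$. Condition (a) separates the possible directions of motion of the two modes, and (b) separates their controlled equilibria. The next proposition is proved in Appendix~\ref{app:generic}.

\begin{proposition}\label{prop:generic}
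Let $n\ge3$, and let $m,N\ge1$ be arbitrary. Then GP holds for all $(A_i,B_i)_{i\in\Sset}$ outside a proper algebraic subset. The same is true within the family $B_1=\cdots=B_N$. Moreover, if one gain is good for $(i,j)$, then so are all gains outside a proper algebraic subset of $\R^{m\times n}$.
\end{proposition}

\begin{remark}\label{rem:GP}
The distinguishability assumption of~\cite{Guo} asks that, for some $L$, the pair $(F_i-F_j,F_i)$ be observable whenever $i\ne j$. For actuated modes, (a) is stronger. It fails, for example, for two single-input modes in companion form with the same input vector. On the other hand, GP places no condition on modes with $B_i=0$.
\end{remark}

The criteria involve the coupled Riccati equations
\begin{equation}\label{eq:riccati}
 A_i^\top P_i+P_iA_i+\sum_j\lambda_{ij}P_j-P_iB_iB_i^\top P_i+I_n=0,\qquad i\in\Sset,
\end{equation}
and the number $s_*=\inf_Gs(G)\in[-\infty,\infty)$. Here $G=(G_1,\ldots,G_N)$ is a tuple of gains, and $s(G)$ is the largest real part of an eigenvalue of
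\[
 \diag_i\bigl(I_n\otimes(A_i-B_iG_i)+(A_i-B_iG_i)\otimes I_n\bigr)+\Lambda^\top\otimes I_{n^2}.
\]
Equivalently~\cite{FangLoparo,CFT}, $s(G)$ is the largest exponential growth rate of $\E|y_t|^2$ for
\begin{equation}\label{eq:linear}
 \dot y_t=(A_{\theta_t}-B_{\theta_t}G_{\theta_t})y_t.
\end{equation}

\begin{theorem}\label{thm:main}
Under A1, A2 and GP, the following are equivalent:
\begin{enumerate}
\item[\textnormal{(i)}] system~\eqref{eq:model} is statically stabilizable;
\item[\textnormal{(ii)}] it is adaptively stabilizable;
\item[\textnormal{(iii)}] it is non-adaptively stabilizable;
\item[\textnormal{(iv)}] equations~\eqref{eq:riccati} have a positive definite solution;
\item[\textnormal{(v)}] $s_*<0$.
\end{enumerate}
In that case, for each $\gamma\in(0,-s_*)$, there are a smooth dyadic $\mu$ and constants $C,C'$ such that $u_t=\mu(x_t)$ gives
\begin{equation}\label{eq:rate}
 \E(|x_t|^2+|u_t|^2)\le Ce^{-\gamma t}|\xi|^2+C'
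\end{equation}
for all $t\ge0$ and all initial pairs.
\end{theorem}

The new implication is (v)$\Rightarrow$(i). It rests on the following deterministic result.

\begin{theorem}\label{thm:approx}
Assume GP. For any gains $G_1,\ldots,G_N$ and any $\delta>0$, there is a smooth dyadic $\mu$ with
\begin{equation}\label{eq:size}
 |\mu(x)|\le\max_k|G_kx|+\delta|x|
\end{equation}
such that, for every $i\in\Sset_+$, every solution of $\dot x=A_ix+B_i\mu(x)$ satisfies
\begin{equation}\label{eq:approx}
 \int_0^1|\mu(x(t))+G_ix(t)|\,dt\le\delta|x(0)|.
\end{equation}
\end{theorem}

No initial state is excluded in~\eqref{eq:approx}. By~\eqref{eq:size}, the input amplitude is essentially that of the given gains. The price is a fine spatial structure. We obtain no useful bound on the Lipschitz constant of $\mu$, nor on the constant $C'$ in~\eqref{eq:rate}.

\begin{remark}\label{rem:lq}
Static feedback also loses nothing in noise-free quadratic performance. Suppose that $D=0$, that A2, GP and (iv) hold, and that all modes are actuated. Then for each $\eps>0$, one smooth dyadic feedback gives
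\[
 \E\int_0^\infty(|x_t|^2+|u_t|^2)\,dt\le(1+\eps)\,\xi^\top P_{i_0}\xi
\]
for all initial pairs. Here $\xi^\top P_{i_0}\xi$ is the optimal cost when the mode is observed~\cite{JiChizeck}. See Appendix~\ref{app:lq}.
\end{remark}

\begin{remark}\label{rem:linear}
In general $\mu$ cannot be linear. Suppose that $0$ is interior to the convex hull of the $B_i$ and that $\tr A_i>-n\lambda_{ii}/2$ for all $i$. For any $L$, some $i$ has $\tr(B_iL)\le0$. Then $A_i-B_iL+\lambda_{ii}I_n/2$ has an eigenvalue with positive real part, and the paths that remain in mode $i$ already violate~\eqref{eq:bounded} under $u=-Lx$. Nevertheless, $s_*<0$ if all modes are controllable and $\Lambda$ is small enough. These conditions are open.
\end{remark}

The generic equivalence does not extend to the plane.

\begin{theorem}\label{thm:plane}
Let $n=2$, $m=1$, $N=2$ and $\lambda_{12}=\lambda_{21}=1$. There is a nonempty open set of matrices $(A_1,B_1,A_2,B_2)$ for which system~\eqref{eq:model}, under A1 and A2, is adaptively stabilizable but is not stabilized by any globally Lipschitz static feedback.
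\end{theorem}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Auxiliary lemmas}

The first lemma collects the known results that we use. It is contained in~\cite[Theorem~3.1 and Remark~3.2]{Guo}, where the equivalence of (iv) and (v) is taken from~\cite{FangLoparo}.

\begin{lemma}\label{lem:known}
Under A1 and A2, the statements of Theorem~\ref{thm:main} satisfy \textnormal{(iii)}$\Rightarrow$\textnormal{(iv)}$\Leftrightarrow$\textnormal{(v)}. If the observability assumption recalled in Remark~\ref{rem:GP} also holds, then \textnormal{(iv)}$\Rightarrow$\textnormal{(ii)}.
\end{lemma}

The next two lemmas provide a function that is rough along every moving curve, and the walls built from it. Their proofs are in Appendix~\ref{app:rough}.

\begin{lemma}\label{lem:rough}
For all $p,m\ge1$, there is a continuous $\varphi:\R^p\to\R^m$ with $|\varphi|<2$ and the following property. Let $z$, $\alpha$ and $h$ be Lipschitz maps from a compact interval to $\R^p$, $\R^m$ and $\R$. Then, for a.e.\ $t$ with $\alpha(t)^\top\varphi(z(t))=h(t)$, either $\alpha(t)=0$ or $\dot z(t)=0$.
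\end{lemma}

\begin{lemma}\label{lem:walls}
Let $n\ge2$ and let $F\in\R^{n\times n}$ be invertible. There are closed dyadic sets $\Wall_\eps$, $\eps>0$, with the following properties.
\begin{enumerate}
\item[\textnormal{(W1)}] Every Lipschitz curve in $\X$ satisfies $\dot x\wedge Fx=0$ for a.e.\ $t$ with $x(t)\in\Wall_\eps$.
\item[\textnormal{(W2)}] Let $\eps_l\to0$, and let $C^1$ curves $x_l:I\to\X$ converge uniformly to a Lipschitz curve $x:I\to\X$, where $I$ is a compact interval. Suppose that $\dot x_l=Fx_l$ near every time at which $x_l\in\Wall_{\eps_l}$. Then $\dot x\wedge Fx=0$ a.e.\ on $I$.
\end{enumerate}
\end{lemma}

The central lemma adds one mode to a feedback while barely disturbing the modes already treated. A \emph{$(k,\mu)$-solution} means a solution of $\dot x=A_kx+B_k\mu(x)$ on $[0,1]$.

\begin{lemma}\label{lem:merge}
Assume GP. Let $i\in\Sset_+$ and $\emptyset\ne J\subset\Sset_+\setminus\{i\}$, and let $K$ be good for $(i,j)$ for every $j\in J$. Let $\mu_0$ be smooth and dyadic, and let $\eta>0$. Then there is a smooth dyadic $\mu$ with $|\mu(x)|\le\max\{|Kx|,|\mu_0(x)|\}+\eta|x|$ such that
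\begin{align}
 \int_0^1|\mu(x)+Kx|\,dt&\le\eta|x(0)|&&\text{for all $(i,\mu)$-solutions},\label{eq:new}\\
 \int_0^1|\mu(x)-\mu_0(x)|\,dt&\le\eta|x(0)|&&\text{for all $(j,\mu)$-solutions, } j\in J.\label{eq:old}
\end{align}
\end{lemma}

\begin{proof}
It suffices to obtain the three bounds for $\eta\le1$ with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$. By scaling, we may assume $1\le|x(0)|\le2$. Put $F_k=A_k-B_kK$ for $k\in J\cup\{i\}$, and $R=F_i^{-1}B_i$.

\medskip\noindent\textit{Step 1. Choice of a segment of controls.}
We shall use the controls $-Kx+sg(x)$, $s\in[0,1]$, where $g$ is a small perturbation of $g_0(x)=\mu_0(x)+Kx$. For a continuous dyadic $g$, define the closed dyadic sets
\[
 \Gamma_k=\begin{cases}
 \{x\in\X:A_kx\in\R B_k\},&m=1,\\
 \{x\in\X:F_kx+sB_kg(x)=0\text{ for some }s\in[0,1]\},&m\ge2.
 \end{cases}
\]
If $m\ge2$, then GP(b) shows that each $B_k$, $k\in J\cup\{i\}$, has rank at least two. Thus, for all $m$, we have:
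\begin{enumerate}
\item[(P)] If $x\in\X\setminus\Gamma_k$, then $F_kx+sB_kg(x)\ne0$ for $s\in[0,1]$, and the linear map $w\mapsto F_kx\wedge B_kw$ is nonzero. For $m\ge2$, this map is nonzero at every $x\in\X$.
\end{enumerate}

For $m\ge2$, we first arrange that
\begin{equation}\label{eq:disjoint}
 \Gamma_i\cap\Gamma_j=\emptyset,\qquad j\in J.
\end{equation}
At a point of $\Gamma_i\cap\Gamma_j$, we have $x=-sRg(x)$ with $s\ne0$, and $F_jx\in\R B_jg(x)$. Hence $(x,g(x))$ belongs to
\[
 Y_j=\{(x,w)\in\X\times\R^m:F_jRw\wedge B_jw=0,\ x\in\R\,Rw\}.
\]
By GP(b), the complex cone $\{F_jRw\wedge B_jw=0\}$ meets some two-dimensional subspace only at zero. Its dimension is therefore at most $m-2$, by the projective dimension theorem~\cite{Shafarevich}. So $Y_j$ is semialgebraic of dimension at most $m-1$, and is a finite union of manifolds of at most that dimension~\cite{BCR}. Its image under the smooth map $(x,w)\mapsto(w-g_0(x))/|x|$ is thus a null set in $\R^m$. For any $a$ outside these null sets, $g=g_0+|x|a$ satisfies~\eqref{eq:disjoint}. By compactness of $\{1\le|x|\le2\}\times[0,1]^2$, this persists under perturbations of $g$ that are small in $\|\cdot\|_*$. For $m=1$, take $a=0$.

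Next we roughen $g$. The map
\[
 \Theta(x)=\bigl(x/|x|,\ \cos(2\pi\log_2|x|),\ \sin(2\pi\log_2|x|)\bigr)
\]
is an immersion of $\X$ into $\R^{n+2}$, and $\Theta(2x)=\Theta(x)$. With $\varphi$ from Lemma~\ref{lem:rough}, fix
\[
 g(x)=g_0(x)+|x|a+\eps_0|x|\varphi(\Theta(x)).
\]
Here $a$ and $\eps_0>0$ are so small that $\|g-g_0\|_*\le\eta$ and, if $m\ge2$, \eqref{eq:disjoint} holds. Applying Lemma~\ref{lem:rough} row by row, with $z=\Theta(x(\cdot))$, gives:
\begin{enumerate}
\item[(R)] Let $H(x)$ be a polynomial matrix with $m$ columns. Along any Lipschitz curve in $\X$, we have $H(x(t))=0$ for a.e.\ $t$ such that $H(x(t))g(x(t))=0$ and $\dot x(t)\ne0$.
\end{enumerate}

\medskip\noindent\textit{Step 2. Negligible sets.}
Let $\T_k$ be the set of Lipschitz curves on $[0,1]$ with $1\le|x(0)|\le2$ and
\[
 \dot x=F_kx+s(t)B_kg(x)\quad\text{a.e.}
\]
for some measurable $s:[0,1]\to[0,1]$. These curves are uniformly Lipschitz and stay in a compact annulus independent of $\eta$. Any sequence of such pairs $(x,s)$ has a subsequence converging to another such pair, uniformly in $x$ and weak-$*$ in $s$.

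Call a closed dyadic set $S$ \emph{$k$-negligible} if every curve of $\T_k$ spends zero time in $S$. Write
\[
 S^r=\{x\in\X:\dist(x,S)<r|x|\}.
\]
If $S$ is $k$-negligible, then for small $r$ every curve of $\T_k$ spends time less than $\eta$ in $S^r$. Otherwise, there would be $r_l\to0$ and curves $x_l\to x$ in $\T_k$ such that each set $\{t:x_l(t)\in S^{r_l}\}$ has measure at least $\eta$. The upper limit of these sets has measure at least $\eta$, and $x(t)\in S$ on it, a contradiction.

We claim that $\Gamma_i$ is $j$-negligible and $\Gamma_j$ is $i$-negligible for each $j\in J$.

\textit{Case 1: $m\ge2$.} Let $x\in\T_j$. For a.e.\ $t$ with $x(t)\in\Gamma_i$, we have $F_ix\wedge B_ig(x)=0$, and $\dot x\ne0$ by~\eqref{eq:disjoint} and (P). By (R) and (P), these times form a null set. The same argument applies with $i$ and $j$ exchanged.

\textit{Case 2: $m=1$.} Now $\Gamma_i\cup\{0\}$ is the line spanned by $R$. Condition GP(b) says that $x\wedge A_jx\wedge B_j\ne0$ on $\Gamma_i$, a statement that does not involve the gain. Let $x\in\T_j$. At a.e.\ time spent in $\Gamma_i$, we have both $x\wedge\dot x=0$ and
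\[
 x\wedge\dot x\wedge B_j=x\wedge A_jx\wedge B_j\ne0.
\]
So these times form a null set. The other assertion follows from GP(b) for $(j,i)$.

Put $\Gamma_J=\bigcup_{j\in J}\Gamma_j$. Fix $r>0$ such that curves of $\T_i$ spend time less than $\eta$ in $\Gamma_J^{2r}$, and curves of $\T_j$, $j\in J$, spend time less than $\eta$ in $\Gamma_i^{2r}$.

\medskip\noindent\textit{Step 3. The walls are negligible for the old modes.}
Take $\Wall_\eps$ from Lemma~\ref{lem:walls} with $F=F_i$, and set $S_\eps=\Wall_\eps\setminus\Gamma_J^r$. We show that $S_\eps$ is $j$-negligible for $j\in J$.

Suppose that $x\in\T_j$ lies in $S_\eps$ on a set of times $E$ of positive measure. By (W1) and (P), a.e.\ on $E$,
\begin{equation}\label{eq:parallel}
 F_jx+sB_jg(x)=\dot x=\beta(t)F_ix,\qquad\beta(t)\ne0.
\end{equation}
Hence $F_ix\wedge F_jx\wedge B_jg(x)=0$. By (R), a.e.\ on $E$,
\begin{equation}\label{eq:wedge}
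 F_ix\wedge F_jx\wedge B_jw=0\qquad\text{for all }w\in\R^m.
\end{equation}
Suppose a polynomial $Q$ vanishes at $x(t)$ for a.e.\ $t\in E$. Differentiating and using~\eqref{eq:parallel}, we see that the polynomial $\nabla Q(x)^\top F_ix$ does too. By iteration and analyticity, $Q(e^{\tau F_i}x(t))=0$ for all $\tau\in\R$, for a.e.\ $t\in E$. Applied to the coordinates of~\eqref{eq:wedge}, this contradicts GP(a).

Choose $r_\eps>0$ such that curves of $\T_j$, $j\in J$, spend time less than $\eta$ in $S_\eps^{2r_\eps}$. Using the distance functions, choose a continuous $\sigma_\eps:\X\to[0,1]$ with $\sigma_\eps(2x)=\sigma_\eps(x)$ and
\[
 \sigma_\eps=0\ \text{ on }\Gamma_i^r\cup S_\eps^{r_\eps},\qquad
 \sigma_\eps=1\ \text{ outside }\Gamma_i^{2r}\cup S_\eps^{2r_\eps}.
\]
Define the continuous dyadic feedback
\[
 \mu_\eps(x)=-Kx+\sigma_\eps(x)g(x).
\]
Every $(k,\mu_\eps)$-solution belongs to $\T_k$; uniqueness of solutions is not needed. Consequently, for every $\eps>0$,
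\begin{equation}\label{eq:oldtime}
 \int_0^1(1-\sigma_\eps(x))\,dt<2\eta\qquad\text{for all $(j,\mu_\eps)$-solutions, }j\in J.
\end{equation}

\medskip\noindent\textit{Step 4. The walls guide the new mode.}
We claim that, for small $\eps$,
\begin{equation}\label{eq:newtime}
 \int_0^1\sigma_\eps(x)\,dt<\eta\qquad\text{for all $(i,\mu_\eps)$-solutions}.
\end{equation}
Otherwise, take $\eps_l\to0$ and solutions $x_l$ violating this bound. Along a subsequence, $(x_l,\sigma_{\eps_l}(x_l))$ converges as in Step~2 to a pair $(x,s)$ with $x\in\T_i$ and $\int_0^1s\,dt\ge\eta$. Since $\Gamma_i^r$ is open, $s(t)=0$ for a.e.\ $t$ with $x(t)\in\Gamma_i^r$.

Let $x(t_0)\notin\Gamma_J^{2r}$. On a small interval $I$ around $t_0$, the curves $x_l$ avoid $\Gamma_J^r$ for large $l$. If $x_l$ meets $\Wall_{\eps_l}$ at a time in $I$, it is therefore in $S_{\eps_l}$. Near that set $\sigma_{\eps_l}=0$, so $\dot x_l=F_ix_l$. By (W2), a.e.\ on $I$,
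\[
 s(t)\,F_ix\wedge B_ig(x)=F_ix\wedge\dot x=0.
\]
Thus $F_ix\wedge B_ig(x)=0$ for a.e.\ $t$ such that $s(t)>0$ and $x(t)\notin\Gamma_J^{2r}\cup\Gamma_i^r$. By (P) and (R), such times form a null set.

It follows that $s=0$ a.e.\ outside the times spent in $\Gamma_J^{2r}$. Hence $\int_0^1s\,dt<\eta$, a contradiction.

\medskip\noindent\textit{Step 5. Smoothing.}
Fix $\eps$ satisfying~\eqref{eq:newtime}. We have
\[
 |\mu_\eps+Kx|=\sigma_\eps|g|,\qquad
 |\mu_\eps-\mu_0|\le(1-\sigma_\eps)|g|+\eta|x|.
\]
So~\eqref{eq:oldtime} and~\eqref{eq:newtime} give~\eqref{eq:new} and~\eqref{eq:old} for $\mu_\eps$, with $C\eta$ in place of $\eta$. The amplitude bound holds because $\mu_\eps(x)$ lies on the segment from $-Kx$ to $-Kx+g(x)$.

Finally, approximate $\mu_\eps$ in $\|\cdot\|_*$ by a sequence of smooth dyadic maps. Any sequence of corresponding solutions in mode $k$ has a subsequence converging uniformly to a $(k,\mu_\eps)$-solution, and the integrals in~\eqref{eq:new}--\eqref{eq:old} converge along it. A sufficiently close approximation therefore satisfies all three bounds with $2C\eta$.
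\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
If $\Sset_+$ is empty, take $\mu=0$. Otherwise label the actuated modes $1,\ldots,N_+$, and let $0<\delta'\le1$. As in~\cite{XueGuo,Guo}, we first perturb the gains. By Proposition~\ref{prop:generic}, we can choose $K_i$ with $\|K_i-G_i\|\le\delta'$ that is good for $(i,j)$ for all actuated $j\ne i$. For smooth dyadic $\mu$, let
\[
 \omega_j(\mu)=\sup\frac1{|x(0)|}\int_0^1|\mu(x)+K_jx|\,dt,
\]
where the supremum is over nonzero $(j,\mu)$-solutions.

Start with $\mu_1(x)=-K_1x$, so that $\omega_1(\mu_1)=0$. Given $\mu_{i-1}$, let $\mu_i$ be obtained from Lemma~\ref{lem:merge} with $\mu_0=\mu_{i-1}$, $K=K_i$, $J=\{1,\ldots,i-1\}$ and $\eta=\eta_i$. Then $\omega_i(\mu_i)\le\eta_i$.

For $j<i$, let $x$ be a $(j,\mu_i)$-solution and $\tilde x$ the $(j,\mu_{i-1})$-solution with the same initial state. By~\eqref{eq:old} and Gronwall's inequality, $|x-\tilde x|\le C_i\eta_i|x(0)|$ on $[0,1]$. The constant $C_i$ depends on the Lipschitz constant of $\mu_{i-1}$, but not on $\eta_i$. Using~\eqref{eq:old} again and enlarging $C_i$, we get
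\[
 \omega_j(\mu_i)\le\omega_j(\mu_{i-1})+C_i\eta_i.
\]
Choose the $\eta_i$ successively with $(1+C_i)\eta_i\le\delta'/N$. Then $\mu=\mu_{N_+}$ satisfies $\omega_j(\mu)\le\delta'$ for all $j\in\Sset_+$, and
\[
 |\mu(x)|\le\max_k|G_kx|+2\delta'|x|.
\]
Its solutions obey $|x(t)|\le C|x(0)|$ on $[0,1]$, with $C$ independent of $\delta'$. The integral in~\eqref{eq:approx} is thus at most $(1+C)\delta'|x(0)|$. Taking $\delta'$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are inclusions of feedback classes. Lemma~\ref{lem:known} gives (iii)$\Rightarrow$(iv)$\Leftrightarrow$(v). It remains to derive~\eqref{eq:rate} from (v).

\medskip\noindent\textit{Step 1. The noise-free system.}
Choose $G$ with $s(G)<-\gamma$. Let $y$ solve~\eqref{eq:linear} with $y_0=\xi$, and fix an integer $T\ge1$ such that
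\[
 \|y_T\|_2\le\tfrac14e^{-\gamma T/2}|\xi|
\]
for all initial pairs. Take $\mu$ from Theorem~\ref{thm:approx} with $\delta\le1$. Let $\bar x$ solve~\eqref{eq:model} with this feedback and $D=0$. With
\[
 c=\max_i\bigl(\|A_i\|+\|B_i\|(1+\max_k\|G_k\|)\bigr),
\]
the bound~\eqref{eq:size} gives $|\bar x_t|\le e^{ct}|\xi|$.

Let $N_T$ count the jumps of $\theta$ in $[0,T]$. The jump times and the integers divide $[0,T]$ into at most $T+N_T$ intervals, and~\eqref{eq:approx} applies on each one with an actuated mode. Hence
\begin{equation}\label{eq:error}
 \mathcal E_T:=\int_0^T\mathbf 1_{\{\theta_t\in\Sset_+\}}|\mu(\bar x_t)+G_{\theta_t}\bar x_t|\,dt
 \le\delta(T+N_T)e^{cT}|\xi|.
\end{equation}
Regarding $\bar x$ as a solution of~\eqref{eq:linear} with a forcing term, we obtain
\begin{equation}\label{eq:compare}
 \sup_{t\le T}|\bar x_t-y_t|\le ce^{cT}\mathcal E_T.
\end{equation}
The Lipschitz constant of $\mu$ does not enter these estimates. Since $N_T$ is stochastically dominated by a Poisson variable, all sufficiently small $\delta$ give
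\begin{equation}\label{eq:contract}
 \|\bar x_T\|_2\le\tfrac12e^{-\gamma T/2}|\xi|\qquad\text{for all initial pairs}.
\end{equation}

\medskip\noindent\textit{Step 2. The effect of the noise.}
Fix such a feedback, and let $\ell$ be a Lipschitz constant of all the closed-loop drifts. Gronwall's inequality gives
\begin{equation}\label{eq:noise}
 \sup_{t\le T}|x_t-\bar x_t|\le e^{\ell T}\sup_{t\le T}|DW_t|.
\end{equation}
Put $C_1=8Te^{2\ell T}\tr(DD^\top)$. Doob's inequality and the Markov property of $(x,\theta)$ yield
\begin{align*}
 \E|x_{(k+1)T}|^2&\le e^{-\gamma T}\E|x_{kT}|^2+C_1,\\
 \E|x_t|^2&\le2e^{2cT}\E|x_{kT}|^2+C_1,\qquad kT\le t\le(k+1)T.
\end{align*}
Iterating and using~\eqref{eq:size} proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}

\begin{proof}
In this proof, subscripts on $x$ denote coordinates. We work near the system
\[
 A_1^0=\begin{pmatrix}5&-3\\0&0\end{pmatrix},\quad
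 B_1^0=\begin{pmatrix}0\\1\end{pmatrix},\qquad
 A_2^0=\begin{pmatrix}0&0\\-3&5\end{pmatrix},\quad
 B_2^0=\begin{pmatrix}-1\\0\end{pmatrix}.
\]
After a linear change of coordinates close to the identity, any nearby system has $B_i=B_i^0$ and $\|A_i-A_i^0\|\le\eta$, with $\eta$ small. Define
\[
 V(x,i)=x_i^2,\qquad q(x,i)=3x_i-x_{3-i},
\]
so that $|x|^2\le19V+2q^2$. Let $\mathscr L$ be the generator of the noise-free system. The control does not appear in $\mathscr LV$, and for $\eta=0$,
\[
 \mathscr LV=2x_i(5x_i-3x_{3-i})+x_{3-i}^2-x_i^2=q^2.
\]
For $\eta\le1/8$, we therefore have
\begin{equation}\label{eq:LV}
 \mathscr LV\ge q^2-2\eta|x|^2\ge\tfrac12q^2-38\eta V.
\end{equation}

\medskip\noindent\textit{Step 1. Adaptive stabilizability.}
For the unperturbed system, use $u=Mq$ in mode~1 and $u=-Mq$ in mode~2. The function $V_\eps=V+\eps q^2$ is positive definite for $\eps>0$, and
\[
 \mathscr LV_\eps\le(1-2\eps M)q^2+C\eps|x|^2
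\]
with $C$ independent of $\eps$ and $M$. For large $M$, the right side is at most $19C\eps V_\eps$. Hence $s_*\le0$.

Replacing $A_i^0$ by $A_i^0-\gamma I_2$, with any $\gamma>0$, gives $s_*<0$, which is an open condition. Also $\det(A_1^0-A_2^0)\ne0$, so the observability assumption holds nearby with $L=0$. By Lemma~\ref{lem:known}, every neighborhood of the unperturbed system contains a nonempty open set of adaptively stabilizable systems.

\medskip\noindent\textit{Step 2. A loss common to all static feedbacks.}
We claim that there are $\eta_0,\kappa>0$ such that
\begin{equation}\label{eq:loss}
 \E\int_0^2q(x(t),\theta_t)^2\,dt\ge\kappa V(\xi,i_0)
\end{equation}
for the noise-free system, for all $\eta\le\eta_0$, all Lipschitz $\mu$ and all initial pairs.

Suppose not. We may exchange the coordinates and modes while reversing the sign of $u$. We may also replace $\mu(x)$ by $\mu(ax)/a$, $a\ne0$. We thus obtain systems with $\eta_l\to0$, feedbacks $\mu_l$ and solutions $x^l$, all driven by one chain, such that $\theta_0=1$, $x_1^l(0)=1$, and the left sides of~\eqref{eq:loss} are summable in $l$.

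The jump times $\tau_1<\tau_2<\cdots$ form a Poisson process of rate one. So
\[
 \E\sum_{\tau_k\le2}q(x^l(\tau_k),\theta_{\tau_k-})^2=\E\int_0^2q(x^l(t),\theta_t)^2\,dt.
\]
Almost surely, both the sum and the integral tend to zero as $l\to\infty$. Fix such a path in the event of positive probability
\[
 \tau_1<1,\qquad\tfrac15<e^{-4(\tau_2-\tau_1)}<\tfrac59.
\]
Then $\tau_2<2$. Put $h=3e^{-4\tau_1}$ and $b=3he^{-4(\tau_2-\tau_1)}$, so that $3/5<b/h<5/3$.

In mode $i$ we have
\[
 \dot x_i^l=-4x_i^l+3q+O\bigl(\eta_l(|x_i^l|+|q|)\bigr).
\]
On an interval in $[0,2]$ spent in this mode, $x_i^l$ therefore converges uniformly to a solution of $\dot x_i=-4x_i$, provided its initial value converges. Since $q\to0$ just before each jump, we obtain successively
\[
 x^l(\tau_1)\to(h/3,h),\qquad x^l(\tau_2)\to(b,b/3).
\]
Since $q\to0$ in $L^2(0,2)$, there are times $t_l>\tau_1$ and $t_l'>\tau_2$, tending to $\tau_1$ and $\tau_2$, along which $q\to0$. This gives two arcs:
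\begin{itemize}
\item on $[\tau_1,t_l]$, mode 2 moves from near $(h/3,h)$ to near $(3h,h)$, with $x_2^l=h+o(1)$;
\item on $[\tau_2,t_l']$, mode 1 moves from near $(b,b/3)$ to near $(b,3b)$, with $x_1^l=b+o(1)$.
\end{itemize}

Consider $\Psi(t,t')=x^l(t)-x^l(t')$ on $[\tau_1,t_l]\times[\tau_2,t_l']$, for large $l$. Its first component is negative at $t=\tau_1$ and positive at $t=t_l$. Its second component is positive at $t'=\tau_2$ and negative at $t'=t_l'$. Hence its Brouwer degree at zero is $-1$.

At any zero of $\Psi$, the two arcs pass through the same point $(b,h)+o(1)$. Because the feedback is static, they have the same input $u$ there. The Jacobian determinant of $\Psi$ is thus
\[
 \det[A_1x+B_1u,\ A_2x+B_2u]=(5b-3h)(5h-3b)+u^2+o(1)(1+|u|).
\]
This is positive for large $l$, whatever the value of $u$. So the degree is nonnegative. This contradiction proves~\eqref{eq:loss}.

\medskip\noindent\textit{Step 3. Instability.}
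Choose $0<\eta\le\min\{\eta_0,1/8\}$ such that $\beta=e^{-38\eta}(1+\kappa/2)^{1/2}>1$. By~\eqref{eq:LV} and~\eqref{eq:loss}, every Lipschitz static feedback gives
\[
 \E V(x(2),\theta_2)\ge\beta^2V(\xi,i_0)
\]
in the noise-free system. For the noisy system, put $Y_k=V(x(2k),\theta_{2k})^{1/2}$. The function $V^{1/2}$ is $1$-Lipschitz in $x$. The Markov property and the estimate~\eqref{eq:noise} with $T=2$ give
\[
 \|Y_{k+1}\|_2\ge\beta\|Y_k\|_2-C_\mu,
\]
where $C_\mu$ does not depend on $k$ or on the initial pair. If $Y_0>C_\mu/(\beta-1)$, then $\|Y_k\|_2\to\infty$.

Thus no system in a neighborhood of the unperturbed one is statically stabilizable. Together with Step~1, this proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under A1 and A2, and for generic system matrices in dimension at least three, the coupled Riccati equations decide stabilizability by a Lipschitz function of the current state alone. Neither observing the mode nor remembering the past enlarges the class of stabilizable systems. In the plane, trajectories of different modes can be forced to cross with an orientation that no common input allows, and adaptation is then strictly more capable than Lipschitz static feedback.

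We have not determined whether discontinuous static feedback can overcome this planar obstruction. Also open are the case of companion-form modes, which violate GP, and the growth of the required Lipschitz constant as $s_*$ approaches zero.

\appendix

\section{A Scalar System That No Locally Bounded Static Feedback Stabilizes}

Let $n=m=1$, $A_1=A_2=0$, $B_1=1$, $B_2=-1$, $D=1$ and $\lambda_{12}=\lambda_{21}=1$, and assume A1 and A2. Then $P_1=P_2=1$ solves~\eqref{eq:riccati}, and the observability assumption holds with $L=1$. So the system is adaptively stabilizable. We show that no admissible feedback $u_t=\mu(x_t)$ with $\mu$ Borel and locally bounded satisfies~\eqref{eq:bounded}.

Suppose one does. The averages over $t\in[0,T]$ of the laws of $(x_t,\theta_t)$, $T\ge1$, are then tight. They also have locally uniformly bounded densities. To see this, let $h\ge0$ be continuous with support in $[-a,a]$, and let $\chi\in C_c^\infty$ equal one on $[-a,a]$. It\^o's formula for $\chi(x)\int_{-a}^x(x-y)h(y)\,dy$ gives
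\[
 \frac1T\E\int_0^Th(x_t)\,dt\le C_a\|h\|_{L^1}.
\]
Along some sequence $T\to\infty$, the densities therefore converge locally weak-$*$ to functions $\rho_1,\rho_2\ge0$ with $\int(\rho_1+\rho_2)=1$.

Apply It\^o's formula to $f(x_t)\mathbf 1_{\{\theta_t=k\}}$, where $f'\in C_c^\infty$, and pass to the limit. This gives
\[
 \int(B_k\mu f'+\tfrac12f'')\rho_k+\int f(\rho_{3-k}-\rho_k)=0.
\]
Put $\Phi(x)=\int_{-\infty}^x(\rho_2-\rho_1)$. The choice $f=1$ shows that $\Phi(+\infty)=0$. Integration by parts then gives, in distributions,
\[
 \mu\rho_1-\tfrac12\rho_1'=\Phi,\qquad-\mu\rho_2-\tfrac12\rho_2'=-\Phi.
\]
In particular, the $\rho_k$ are locally Lipschitz. Multiplying these equations by $\rho_2$ and $\rho_1$ and adding eliminates $\mu$, and yields $(\Phi^2+\rho_1\rho_2)'=0$.

Along a sequence $x\to\infty$ on which $\rho_1+\rho_2\to0$, the constant $\Phi^2+\rho_1\rho_2$ is seen to be zero. Thus $\Phi=0$ and $\rho_1\rho_2=0$. The first identity gives $\rho_1=\rho_2$, so both vanish, a contradiction.

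\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
Condition (a) fails exactly when, for some complex $z\ne0$ and all coordinate vectors $w$, all $t$-derivatives at zero of
\[
 F_ie^{tF_i}z\wedge F_je^{tF_i}z\wedge B_jw
\]
vanish. These are polynomial equations in $z$ and $(A_i,B_i,A_j,B_j,L)$, homogeneous in $z$. Projection along a complex projective space maps algebraic sets to algebraic sets~\cite{Shafarevich}. Hence (a) is a Zariski open condition.

After multiplication by $\det F_i$, the same argument applies to (b) for $m\ge2$ and each fixed subspace, and a union of Zariski open sets is Zariski open. Invertibility, and (b) for $m=1$, are plainly Zariski open conditions. This proves the last assertion.

For the other assertions, restrict to the linear space where $L=0$ and $B_i=B_j=B$. Finitely many nonempty Zariski open subsets of a linear space always intersect. It therefore suffices to give one example for (a) and one for (b), each with invertible $F_i,F_j$. Let $U\mathbf e_k=\mathbf e_{k+1}$, with indices modulo $n$.

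For (a), take $F_i=\diag(2,4,\ldots,2^n)$, $F_j=U$ and $Bw=b=(1,\ldots,1)^\top$. The exterior product equals
\[
 \sum_{k,l}2^kz_kz_le^{(2^k+2^l)t}\,\mathbf e_k\wedge\mathbf e_{l+1}\wedge b.
\]
The exponent $2^{k+1}$ arises only from the pair $(k,k)$, and $\mathbf e_k\wedge\mathbf e_{k+1}\wedge b\ne0$ because $n\ge3$. So the sum vanishes identically only if $z=0$.

For (b) with $m=1$, take $F_i=U^{-1}$, $F_j=U$ and $B=\mathbf e_1$. Then $R=\mathbf e_2$ and $F_jR=\mathbf e_3$. For $m\ge2$, take $F_i=I_n$, $F_j=U$ and $B=[\mathbf e_1,\mathbf e_2,0,\ldots,0]$. The vectors $w_1\mathbf e_2+w_2\mathbf e_3$ and $w_1\mathbf e_1+w_2\mathbf e_2$ are independent for all complex $(w_1,w_2)\ne0$.
\end{proof}

\section{Proof of Remark~\ref{rem:lq}}\label{app:lq}

\begin{proof}
Take $G_i=B_i^\top P_i$. Then~\eqref{eq:riccati} is a coupled Lyapunov equation for~\eqref{eq:linear} with right side $-I_n-G_i^\top G_i$. Hence $s(G)<0$, and the cost of these gains is $\xi^\top P_{i_0}\xi$.

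Use the feedbacks of Theorem~\ref{thm:approx} and let $\delta\to0$. By~\eqref{eq:size} and~\eqref{eq:contract}, the cost incurred after time $T'$ is at most $Ce^{-\gamma T'}|\xi|^2$, with $C,\gamma>0$ independent of small $\delta$. On a fixed interval $[0,T']$, the states and controls divided by $|\xi|$ are uniformly bounded. By~\eqref{eq:error} and~\eqref{eq:compare}, they converge in $L^1(dt\otimes d\mathbb P)$ to those of the linear feedback, uniformly over initial pairs with $\xi\ne0$. Thus the cost divided by $|\xi|^2$ converges uniformly. Since the $P_i$ are positive definite, the claim follows.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:rough} and~\ref{lem:walls}}\label{app:rough}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $(r_k,c_k)$ take each value in $\{1,\ldots,p\}\times\{1,\ldots,m\}$ infinitely often. Put
\[
 a_k=\frac1{k!},\qquad\varphi(z)=\sum_{k\ge1}a_k\cos(z_{r_k}/a_k^2)\,\mathbf e_{c_k}.
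\]
Then $\varphi$ is continuous and $|\varphi|\le e-1$.

Let $E$ be the set of times at which $\alpha^\top\varphi(z)=h$. Almost every $t\in E$ is a density point of $E$ at which $z$ is differentiable. Suppose that at such a point $\dot z_r(t)\ne0$ and $\alpha_c(t)\ne0$. Let $k\to\infty$ along indices with $(r_k,c_k)=(r,c)$.

For $t'=t+a_k^2\tau$ with $0\le\tau\le2\pi/|\dot z_r(t)|$, we have, uniformly in $\tau$,
\[
 z_r(t')/a_k^2=z_r(t)/a_k^2+\tau\dot z_r(t)+o(1).
\]
On at least a third of each period, the cosine differs from any given value by at least $1/2$. By density, for large $k$ we can therefore choose $t'\in E$ in this range such that the $k$th term of the series changes by at least $a_k/4$ between $t$ and $t'$.

The earlier terms change in total by $O(a_k^2\sum_{l<k}l!)=O(a_k/k)$. The later terms change by at most $2\sum_{l>k}a_l=O(a_k/k)$. Hence
\[
 \bigl|\alpha(t)^\top\bigl(\varphi(z(t'))-\varphi(z(t))\bigr)\bigr|\ge|\alpha_c(t)|a_k/4-O(a_k/k).
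\]
But $t,t'\in E$, so the left side equals
\[
 \bigl|h(t')-h(t)-(\alpha(t')-\alpha(t))^\top\varphi(z(t'))\bigr|=O(a_k^2),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
Take the scalar function $\varphi$ on $\R^{n-1}$ from Lemma~\ref{lem:rough}, and define the closed set
\[
 Z=\{z\in\R^{n-1}:z_r+\varphi(z)\in\mathbb Z\text{ for some }r\}.
\]
By that lemma with $\alpha=1$, any Lipschitz curve has $\dot z=0$ at a.e.\ time spent in $Z$. On a connected set disjoint from $Z$, each function $z_r+\varphi(z)$ stays between two consecutive integers. Such a set thus has diameter at most $5\sqrt n$.

The vector field $Fx$ has no zero in $\X$. By the flow-box theorem, there are finitely many closed balls $O_b\subset\X$ whose interiors cover $\{1\le|x|\le2\}$, and smooth maps $\zeta_b:\R^n\to\R^{n-1}$, such that the derivative of $\zeta_b$ at each $x\in O_b$ has kernel $\R Fx$. Define
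\[
 \Wall_\eps=\bigcup_{k\in\mathbb Z}\bigcup_b2^k\bigl(O_b\cap\zeta_b^{-1}(\eps Z)\bigr).
\]
This set is dyadic. It is closed because the union is locally finite in $\X$.

For (W1), fix $k$ and $b$. The curve $z(t)=\zeta_b(2^{-k}x(t))$ has zero derivative at a.e.\ time spent in $\eps Z$. When $x(t)\in2^kO_b$, this means that $\dot x\in\R Fx$.

For (W2), the assertion is local in time. So we may assume that $x$, and $x_l$ for large $l$, stay in the interior of one ball $2^kO_b$. Put $z_l=\zeta_b(2^{-k}x_l)$. The set $\{t\in I:z_l(t)\in\eps_lZ\}$ is closed. It is also open in $I$, because near each of its points $\dot x_l=Fx_l$ and so $z_l$ is constant.

Hence $z_l$ either is constant on $I$ or avoids $\eps_lZ$. In both cases its range has diameter at most $5\sqrt n\,\eps_l$. The limit $\zeta_b(2^{-k}x)$ is therefore constant, which gives $\dot x\in\R Fx$ a.e.
\end{proof}

\end{document}
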